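# Minimal Hidden State in Mixed Observability Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed observability predictive state representation splits the system-dynamics matrix according to a fully observable variable. Each block has rank at most the number of hidden states. We ask about the converse. If the blocks have rank at most $k$, how many hidden states are needed when the fully observable component may include any finite memory of the past? For systems that have a finite POMDP model, we determine the worst case exactly: it is $1$, $2$ and $5$ for $k=1,2,3$, and it is unbounded for $k\ge4$. In particular, every POMDP of rank three is equivalent to one whose reachable beliefs are supported on at most five states. At rank four there are $n$-state models, for every $n$, in which no memory saves even one hidden state. For mixing systems the gap disappears at every rank, and $k$ hidden states suffice. For fixed alphabets and mixing constant, this enlarges the memory by a factor polynomial in $k$. All of these conversions preserve every prediction exactly.

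## Introduction

The cost of tracking a partially observable system depends mainly on the part of its state that is hidden. A mixed observability Markov decision process (MOMDP) makes this explicit by separating the state into a visible component $x\in\mathcal X$ and a hidden component $y\in\mathcal Y$, so that beliefs range over $\mathcal Y$ alone (Ong et al. 2010). Ong, Grinberg, and Pineau (2013) introduced the predictive counterpart, the MO-PSR. They group histories by the visible component and prove that each resulting block of the system-dynamics matrix has rank at most $|\mathcal Y|$. We call the largest of these ranks the *local rank*.

Local rank is defined from observable quantities, so it is natural to ask whether it tells us how much must be hidden. If the visible component is fixed, the answer is known to be negative from rank three onwards, because probabilities must be nonnegative (Benvenuti and Farina 1999; Beasley and Laffey 2009). But the visible component is partly a modelling choice. A clock, a window of recent observations, or any other finite summary of the past is fully observable, and can be added to $x$ without changing the system.

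The effect of such a memory on *linear* models is understood. It underlies memory-PSRs (James, Wolfe, and Singh 2005), and the smallest achievable local rank is computable (Bell and Smertnig 2023; Benalioua, Lhote, and Reynier 2024). To our knowledge, its effect on the number of hidden states of a *probabilistic* model has not been determined.

The table gives the number of hidden states needed in the worst case, over systems that have a finite POMDP model. The first row is classical. The other two are the contribution of this paper.

| Local rank $k$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Visible component fixed | 1 | 2 | unbounded | unbounded |
| Finite memory may be added | 1 | 2 | **5** | **unbounded** |
| Finite memory may be added, mixing systems | 1 | 2 | **3** | $\boldsymbol k$ |

The main step is geometric. In a long chain of strictly nested polygons, with finitely many projective types of consecutive inclusion, some pentagon fits between the first polygon and the last.

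## Technical Background

Let $\Sigma=\mathcal A\times\mathcal O$ be a finite set of action-observation pairs, with $|\Sigma|\ge2$, and let $\emptyset$ be the empty sequence. Write $\mathcal V$ for the set of functions $f:\Sigma^*\to[0,\infty)$ satisfying
$$\sum_o f(\tau ao)=f(\tau)\qquad\text{for all }\tau\in\Sigma^*,\ a\in\mathcal A .$$
Every nonzero $f\in\mathcal V$ has $f(\emptyset)>0$. A *system* is a $p\in\mathcal V$ with $p(\emptyset)=1$. The linear operators $(M_wf)(\tau)=f(w\tau)$ preserve $\mathcal V$. The system-dynamics matrix $\mathcal D$ has a row $M_hp/p(h)$ for each history $h$ with $p(h)>0$, and its rank is the *rank* of the system (Singh, James, and Rudary 2004).

A *memory* is a finite set $\mathcal X$ with an initial element $x_0$ and an update $\delta:\mathcal X\times\Sigma\to\mathcal X$, extended to sequences as usual. Put $x(h)=\delta(x_0,h)$. Let $\mathcal D_x$ consist of the rows with $x(h)=x$, and let $V_x$ be their span. The *local rank* is $\max_x\dim V_x$. The MO-PSR partition comes from the memory that stores the last fully observed value. For the one-state memory, local rank equals rank.

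A *MOMDP over a memory* consists of a finite set $\mathcal Y$, an initial distribution $b_0$, and nonnegative matrices $W_{x,ao}$ such that each $\sum_oW_{x,ao}$ is column-stochastic. The entry $W_{x,ao}(y',y)$ is the probability of observing $o$ and moving to $y'$ when $a$ is taken in $(x,y)$. Let $W_{x,w}$ be the product along a sequence $w$ read from $x$, with later factors on the left. Define
$$\Phi_x(b)(\tau)=\mathbf 1^\top W_{x,\tau}\,b,\qquad\text{so that}\qquad M_\sigma\Phi_x=\Phi_{\delta(x,\sigma)}W_{x,\sigma}. \tag{1}$$
The model *realizes* $p$ if $\Phi_{x_0}(b_0)=p$. Storing the last observation in $x$ and reporting $x$ to the agent puts the model in the form of Ong et al. (2010), with the same $\mathcal Y$.

A POMDP is a MOMDP over the one-state memory, and an HMM is a POMDP with one action. Every MOMDP is a POMDP on $\mathcal X\times\mathcal Y$. Every POMDP is a MOMDP over any memory, which it simply ignores. We call $p$ *realizable* if it has such a model, and define
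$$\eta(p)=\min\{|\mathcal Y| : \text{some MOMDP over some memory realizes }p\}.$$
Equivalently, $\eta(p)$ is the least $m$ such that $p$ has a POMDP whose reachable beliefs have at most $m$ states in their support, since the support is itself a memory. Realizability is a real assumption, because some systems of rank three have no finite POMDP (Jaeger 2000).

By a *cone* we mean a finitely generated convex cone containing no line. A cone of dimension $d\le2$ has $d$ generators. We identify a three-dimensional cone with a polygonal cross-section, and speak of its vertices and edges.

The *nonnegative rank* $\operatorname{rank}_+F$ is the least number of nonnegative vectors whose cone contains the columns of $F$. The $N\times N$ matrix with entries $(i-j)^2$ has rank at most three. Its columns have distinct supports, so its nonnegative rank is at least $\log_2N$ (Beasley and Laffey 2009). Normalizing its columns gives a Markov chain of rank at most three whose HMMs all need at least $\log_2N$ states.

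## Trading hidden state for visible memory

### From cones to MOMDPs

The first two lemmas adapt the invariant cone criterion of Heller (1965) to a family of cones.

**Lemma 1.** *Let $\mathcal F$ be a finite family of cones in $\mathcal V$, each with at most $m$ generators. Suppose that some member contains $p$, and that $M_\sigma C$ is contained in a member for every $C\in\mathcal F$ and $\sigma\in\Sigma$. Then $p$ has a MOMDP with $|\mathcal X|\le|\mathcal F|$ and $|\mathcal Y|=m$.*

Proof: Take the nonzero members as memory states. Let $x_0$ contain $p$, and let $\delta(x,\sigma)$ contain $M_\sigma x$. List the generators of $x$ as $f_{x,1},\dots,f_{x,m}$, allowing repetitions, and scale them so that $f_{x,y}(\emptyset)=1$. Choose nonnegative coefficients with
$$p=\sum_yb_0(y)f_{x_0,y},\qquad M_\sigma f_{x,y}=\sum_{y'}W_{x,\sigma}(y',y)\,f_{\delta(x,\sigma),y'} .$$
Evaluation at $\emptyset$ shows that $b_0$ is a distribution and that $\sum_{o,y'}W_{x,ao}(y',y)=\sum_of_{x,y}(ao)=1$. By induction, $M_hp=\sum_y(W_{x_0,h}b_0)(y)f_{x(h),y}$. Evaluating again at $\emptyset$ gives $p(h)=\mathbf 1^\top W_{x_0,h}b_0$. ∎

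**Lemma 2.** *Fix a MOMDP realizing $p$. Let $E_x$ be the span of the vectors $W_{x_0,h}b_0$ with $x(h)=x$, and put*
$$K_x=\Phi_x\big(E_x\cap\mathbb R_+^{\mathcal Y}\big).$$
*Then $K_x$ is a cone in $\mathcal V$ that spans $V_x$. Moreover, $p\in K_{x_0}$ and $M_\sigma K_x\subseteq K_{\delta(x,\sigma)}$.*

Proof: The set $K_x$ is finitely generated and lies in $\mathcal V$, so it contains no line. The vectors $W_{x_0,h}b_0$ are nonnegative, and $\Phi_{x(h)}$ sends them to $M_hp$. Hence $K_x$ spans $V_x$ and $p\in K_{x_0}$. The last claim follows from (1) and $W_{x,\sigma}E_x\subseteq E_{\delta(x,\sigma)}$. ∎

The cones $K_x$ have the right dimension, but they may have many generators. We look for simpler cones between $K_x$ and the images of long products. This is a dynamic form of the nested polygon interpretation of nonnegative rank (Gillis and Glineur 2012).

### Nested pentagons

**Lemma 3.** *Consider a finite directed multigraph. Suppose each node $i$ carries a cone $K_i$ of dimension at most three, and each arc $i\to j$ carries a linear map $g:\operatorname{span}K_i\to\operatorname{span}K_j$ with $gK_i\subsetneq K_j$. Then there is an $L\ge1$ with the following property. For every path of length $L$ from a node $i$ to a node $j$, with composite map $g$, some cone $Q$ with at most five generators satisfies*
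$$gK_i\subseteq Q\subseteq K_j .$$

Proof: Call a path *bad* if it admits no such $Q$. If a subpath admits $Q$, then the image of $Q$ under the remaining maps serves for the whole path. Thus all subpaths of a bad path are bad, including those of length zero. In particular, all cones on a bad path are three-dimensional and all its maps are invertible.

Suppose there are bad paths of every length. By König's lemma there is a left-infinite path $(\dots,g_2,g_1)$ all of whose finite subpaths are bad. Such paths form a compact metrizable space, which is preserved by the shift $S$ that deletes the last arc $g_1$. Let $\Omega$ be a minimal nonempty closed invariant subset. By minimality, every $\omega\in\Omega$ is a limit point of its own orbit.

For $\omega\in\Omega$, let $P_t(\omega)$ be the image under $g_1\cdots g_t$ of the cone $t$ steps before the end. Then
$$P_0(\omega)\supsetneq P_1(\omega)\supsetneq\cdots,\qquad T(\omega):=\bigcap_tP_t(\omega).$$
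Fix a Euclidean cross-section for each node. The area of $T(\omega)$ is the infimum of the areas of the $P_t(\omega)$, which are continuous functions of $\omega$. It is therefore upper semicontinuous, and by Baire's theorem it has a point of continuity in $\Omega$. Fix such an $\omega$ and drop it from the notation. Since the maps are invertible, badness gives:

$$\text{for }s\le t,\text{ no cone with at most five generators lies between }P_t\text{ and }P_s. \tag{2}$$

In the cross-section, every neighbourhood of $T$ contains $P_t$ for large $t$. The $P_t$ have boundedly many vertices, so $T$ is a polygon, a segment or a point.

Choose $t_n\to\infty$ with $S^{t_n}\omega\to\omega$, all ending at the same node as $\omega$. We pass to subsequences freely. Put $G_n=g_1\cdots g_{t_n}$. Then
$$G_nP_0=P_{t_n},\qquad T_n:=G_n^{-1}T=T(S^{t_n}\omega).$$
For each fixed $t$ we have $T_n\subseteq P_t$ for large $n$. Hence every Hausdorff limit point of the $T_n$ is a closed convex subset of $T$, and by the choice of $\omega$ it has the same area as $T$. If this area is positive, then $T_n\to T$. Since $T_n$ and $T$ have equally many vertices, the vertices then converge as well.

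*Case 1: $T$ has at least four vertices.* Any four vertices of a polygon form a projective frame. The maps $G_n^{-1}$ send such a frame of $T$ to frames that converge to another frame of $T$. A projective map depends continuously on the image of a frame. So, after positive rescaling, $G_n^{-1}$ converges to an invertible map $H$. From $T_n\to T$ we get $HT\subseteq T$. From $G_nP_0=P_{t_n}$ we get $H^{-1}P_0\subseteq T$. Therefore $P_0\subseteq T\subseteq P_1$, a contradiction.

*Case 2: $T$ is a triangle.* Choose coordinates $\xi_1,\xi_2,\xi_3$, with unit vectors $e_1,e_2,e_3$, in which $T=\mathbb R^3_+$. There are linear maps $H_n\to I$ with $H_nT_n=T$. Each $G_nH_n^{-1}$ maps the orthant onto itself. After positive rescaling, we may therefore write
$$G_n=\Pi D_nH_n ,$$
where $\Pi$ is a fixed permutation matrix and the $D_n$ are positive diagonal matrices converging to some $D\ne0$. Taking limits in $G_nP_0=P_{t_n}$ gives $DP_0\subseteq T$.

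Call an index $i$ *tight* if $\xi_i\ge0$ on $P_0$. Every $i$ with $D_{ii}>0$ is tight. Not all three indices are tight, since $P_0\ne T$.

Suppose first that exactly two are tight, say 2 and 3. The polygon
$$Q_\varepsilon=P_0\cap\{\xi_1+\varepsilon(\xi_2+\xi_3)\ge0\}$$
contains $P_t$ for large $t$, because the new inequality is strict on $T\setminus\{0\}$. It decreases to $T$ as $\varepsilon\downarrow0$. For small $\varepsilon$ it therefore misses every edge of $P_0$ that is disjoint from $T$.

An edge of $P_0$ that meets $T$ contains a vertex of $T$. There are at most four such edges: $\xi_2=0$, $\xi_3=0$, and at most one more through each of $e_2$ and $e_3$. So $Q_\varepsilon$ has at most five edges, contrary to (2).

Suppose next that only index 3 is tight. Then $D_{11}=D_{22}=0$, and $R=P_0\cap\{\xi_3=0\}$ is an edge of $P_0$. We claim that $G_nR\subseteq R$ for large $n$.

The form $\xi_3\circ G_n$ is nonnegative on $P_0$. It is a positive multiple of $\xi_j\circ H_n$, where $\xi_j=\xi_3\circ\Pi$. In the limit $\xi_j\ge0$ on $P_0$, so $j=3$. The form $\xi_3\circ H_n$ also vanishes on a side of $T_n\subseteq P_0$, so it defines an edge of $P_0$. It converges to $\xi_3$, and $P_0$ has finitely many edges, so it is eventually a multiple of $\xi_3$. This proves the claim.

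Every vertex $v$ of $P_0$ outside $R$ has $\xi_3(v)>0$, so $G_nv$ converges to a positive multiple of $e_3$. Every point of a polygon has a relative neighbourhood contained in a triangle inside that polygon. Let $\Delta\subseteq P_0$ be such a triangle for $e_3$. For large $n$,
$$P_{t_n}\subseteq\Delta+R\subseteq P_0 .$$
The middle cone has at most $3+2$ generators, contrary to (2).

*Case 3: $T$ is a point or a segment.* If $T$ is a point, the triangle just described contradicts (2). Otherwise choose coordinates $(u,v,z)$ in which $T$ is generated by $e_1$ and $e_2$. Let $\varphi=1$ be the cross-section.

We first show that $T$ is a diagonal of every $P_s$. The polygon $P_s\cap\{|z|\le\varepsilon\varphi\}$ contains $P_t$ for large $t$. For small $\varepsilon$, its edges lie on the two new lines and on edges of $P_s$ that meet the line $z=0$. By (2), at least four edges of $P_s$ meet that line. So the line crosses the interior of $P_s$ and passes through two vertices.

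If one of these vertices were outside $T$, we could cut it off with a half-plane containing a neighbourhood of $T$. For small $\varepsilon$ this adds one edge and removes two, leaving at most five. Hence the two vertices are $e_1$ and $e_2$.

It follows that the polyhedra
$$P_t^\pm=\{(u,v):(u,v,\pm1)\in P_t\}$$
are nonempty and have recession cone $\mathbb R_+^2$. Let $u_t^\pm$ and $v_t^\pm$ be the minima of $u$ and $v$ on them. These four sequences are nondecreasing in $t$.

Suppose one of them is unbounded, say $u_t^+\to\infty$. The set $P_0^+$ contains some point $(u_*,v_0^+)$, and hence contains $(u_t^+,v_t^+)$ for large $t$. Thus
$$P_t\cap\{z\ge0\}\subseteq\operatorname{cone}\{e_1,\ e_2,\ (u_t^+,v_t^+,1)\}\subseteq P_0 .$$
For small $\varepsilon$, the set $P_0\cap\{-\varepsilon\varphi\le z\le0\}$ is a quadrilateral with $e_1,e_2$ among its vertices. It contains $P_t\cap\{z\le0\}$ for large $t$. The triangle and the quadrilateral have five generators in total, contrary to (2).

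So all four sequences are bounded. Each $P_t$ is the image of some $K_i$. Record the node $i$, the vertices sent to $e_1$ and $e_2$, and the side of their diagonal sent to $z>0$. Infinitely many $t$ have the same record, and we fix one of them, $s$. For each of the others there is an isomorphism from $P_s$ onto $P_t$ of the form
$$J_t(u,v,z)=(\alpha_tu+\beta_tz,\ \alpha'_tv+\beta'_tz,\ z),\qquad\alpha_t,\alpha_t'>0 .$$
It satisfies $u_t^\pm=\alpha_tu_s^\pm\pm\beta_t$.

We have $u_s^++u_s^->0$. Indeed, the two minimizers sum to a vector of $T$ with first coordinate $u_s^++u_s^-$. If this coordinate were zero, both minimizers would lie on the extreme ray $e_2$ of $P_s$, which is impossible since they have $z=\pm1$.

Hence $\alpha_t=(u_t^++u_t^-)/(u_s^++u_s^-)$ is bounded, and so is $\beta_t$. The same argument applies to $\alpha'_t$ and $\beta'_t$. Now take $q\in P_s$ with $z=1$. The points $J_tq\in P_t$ are bounded and have $z=1$, so they have a limit point in $T$ with $z=1$. This contradicts $T\subseteq\{z=0\}$. ∎

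### Five hidden states suffice

**Theorem 1.** *Let $p$ be realizable, with local rank $k$ for some memory. If $k\le2$, then $\eta(p)\le k$. If $k=3$, then $\eta(p)\le5$.*

Proof: View a POMDP for $p$ as a MOMDP over the given memory, and take the cones $K_x$ of Lemma 2. If $k\le2$, Lemma 1 applies to them directly.

Let $k=3$. Call $x$ *small* if $K_x$ has at most five generators, and *large* otherwise. An isomorphism between large cones is determined, up to a positive factor, by the images of four vertices. So there are finitely many up to such factors, and we identify proportional ones.

Form a graph on the large states. It has an arc $x\to x''$ carrying $M_\sigma\iota$ whenever:

- $\iota:K_x\to K_{x'}$ is an isomorphism;
- $x''=\delta(x',\sigma)$ is large;
- $M_\sigma K_{x'}\ne K_{x''}$.

Lemma 3 gives a length $L$ and a cone $Q_\pi$ for each path $\pi$ of that length. Define the *seeds* at a large state $x$ to be:

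- the cones $Q_\pi$ for paths ending at $x$;
- the cones $M_\sigma K_{x'}$ with $x'$ small and $\delta(x',\sigma)=x$;
- the ray of $p$, if $x=x_0$.

Each seed at $x$ lies in $K_x$ and has at most five generators.

Let $\mathcal F$ consist of the small cones $K_x$ and all cones $\iota g_\pi C$. Here $C$ is a seed at some $x$, the path $\pi$ starts at $x$ and has length less than $L$, its composite map is $g_\pi$, and $\iota$ is an isomorphism from the cone at the end of $\pi$ onto some $K_{x'}$. The family is finite, its members have at most five generators, and one of them contains $p$.

The image of a small cone under $M_\sigma$ is a seed or lies in a small cone. For a member $\iota g_\pi C\subseteq K_{x'}$, put $x''=\delta(x',\sigma)$. There are three possibilities.

1. If $x''$ is small, the image lies in the member $K_{x''}$.
2. If $x''$ is large and $M_\sigma K_{x'}=K_{x''}$, then $M_\sigma\iota$ is an isomorphism, so the image is a member.
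3. Otherwise $M_\sigma\iota$ is an arc extending $\pi$ to a path $\pi'$. The image is a member if $|\pi'|<L$, and lies in the seed $Q_{\pi'}$ if $|\pi'|=L$.

Lemma 1 now applies with $m=5$. ∎

## Complexity Analysis

We next show that Theorem 1 is sharp and has no analogue at rank four. We then bound both components of the model for mixing systems.

Sharpness for $k=2$ is immediate. A mixture of two distinct nondegenerate coins has rank two and infinitely many distinct rows in $\mathcal D$, whereas a model with $|\mathcal Y|=1$ has finitely many.

### Five hidden states are necessary

The example uses three stages of repeated observations. Because a finite memory cannot count the repetitions, its uncertainty grows to a segment, then to a quadrilateral, and then to a pentagon.

**Theorem 2.** *There is a five-state HMM of rank three with $\eta(p)=5$.*

Proof: Let $K\subset\mathbb R^3$ be the cone on which the forms
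$$\ell_1=u,\quad\ell_2=v,\quad\ell_3=z,\quad\ell_4=2u+v-3z,\quad\ell_5=u+2v-3z$$
are nonnegative. Its vertices are $e_1$, $e_2$, $(3,0,1)$, $(0,3,1)$ and $c=(1,1,1)$. The following maps preserve $K$:
$$\begin{aligned}
A(u,v,z)&=\big(2u,\ v,\ \tfrac{2u+v}3\big), & E(u,v,z)&=(u,\ v,\ z/2),\\
B(u,v,z)&=\big(u,\ 2v,\ \tfrac{u+2v}3\big), & H(u,v,z)&=(u+z,\ v+z,\ 2z).
\end{aligned}$$
Put $\varphi=\sum_i\ell_i$, so that $\varphi(c)=3$. The $\ell_i$ span the dual space, so for small $\varepsilon>0$ we can write
$$\varphi-\varepsilon\,\varphi\circ(A+B+E+H)=\sum_i\alpha_i\ell_i\qquad\text{with all }\alpha_i>0 .$$

Take nine observations. Four have operators $N_\sigma$ equal to $\varepsilon A,\varepsilon B,\varepsilon E,\varepsilon H$, and we name them after these maps. The other five have operators $\xi\mapsto\alpha_i\ell_i(\xi)\,c/3$. All nine preserve $K$, and $\sum_\sigma\varphi\circ N_\sigma=\varphi$.

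Define $\Psi(\xi)(\tau)=\varphi(N_\tau\xi)$, where $N_\tau$ is the product along $\tau$, and let $p=\Psi(c/3)$. Then $M_\sigma\Psi=\Psi N_\sigma$. The last five observations read off the values $\ell_i(\xi)$, so $\Psi$ is injective and $\Psi^{-1}(\mathcal V)=K$. Thus $p$ has rank at most three. Lemma 1, applied to the single cone $\Psi K$, gives a five-state HMM.

Now take any MOMDP realizing $p$, and set
$$C_x=\Psi^{-1}\big(\Phi_x(\mathbb R_+^{\mathcal Y})\big)\subseteq K .$$
These cones are closed, with $c\in C_{x_0}$ and $N_\sigma C_x\subseteq C_{\delta(x,\sigma)}$.

*Stage 1.* Restrict the memory to the observations $A$ and $B$, and choose a reachable state $x_1$ in a closed strongly connected class. The cone $C_{x_1}$ contains a vector with $u,v>0$. For every $t\ge1$, reading $A^t$ and then some word in $A,B$ of length less than $|\mathcal X|$ returns to $x_1$. The resulting vectors have $z=(u+v)/3$ and $v/u\to0$. Hence $(3,0,1)\in C_{x_1}$. By symmetry, $(0,3,1)\in C_{x_1}$.

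*Stage 2.* Reading $E$ repeatedly from $x_1$ leads to a state $x_2$ on an $E$-cycle. The cone $C_{x_2}$ contains $(3,0,\zeta)$ and $(0,3,\zeta)$ for some $\zeta>0$. Going around the cycle and taking limits shows that it also contains $e_1$ and $e_2$.

*Stage 3.* Reading $H$ repeatedly from $x_2$ leads to a state $x_3$ on an $H$-cycle. The map $H$ fixes $e_1$ and $e_2$, preserves $u-z$ and $v-z$, and doubles $z$. So $C_{x_3}$ contains $e_1$, $e_2$, a vector with $u<z$, and a vector with $v<z$. Going around the cycle and rescaling shows that it also contains $c$.

The vectors $e_1,e_2,c$ are extreme in $K$, hence in $C_{x_3}$, and all three satisfy $u\ge z$ and $v\ge z$. So $C_{x_3}$ has another vertex with $u<z$ and another with $v<z$. These two are different, because $\ell_4+\ell_5=3(u+v-2z)\ge0$ on $K$. Thus $C_{x_3}$ has at least five vertices.

On the other hand, $C_{x_3}$ is a linear image of the intersection of $\mathbb R_+^{\mathcal Y}$ with a subspace. If $|\mathcal Y|\le4$, this intersection is either the whole orthant or a cone of dimension at most three with at most four facets. In both cases it has at most four generators. Hence $|\mathcal Y|\ge5$. By Theorem 1, the rank is exactly three. ∎

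### Memory can be useless at rank four

**Theorem 3.** *For every $n\ge2$ there is an $n$-state HMM of rank at most four with $\eta(p)=n$.*

Proof: Deleting a column lowers nonnegative rank by at most one. So the matrices $((i-j)^2)$ yield a column-stochastic matrix $F$, with columns $F_1,\dots,F_J$, such that $\operatorname{rank}F\le3$ and $\operatorname{rank}_+F=n-1$. Write $F=UZ$, where both factors are column-stochastic and $U$ has $n-1$ columns.

Write vectors over the $n$ states as $(s,b)\in\mathbb R\times\mathbb R^{n-1}$. Start at $(1,0)$, and put $\varepsilon=1/(2J+3)$. The observations and their operators are
$$\begin{aligned}
g_j&:(s,b)\mapsto\varepsilon\,(s,\ b+sZ_j), & r_0&:(s,b)\mapsto(\varepsilon s,\ 0),\\
d&:(s,b)\mapsto\varepsilon\,(2s,\ b), & r_i&:(s,b)\mapsto\big((J+2)\varepsilon\,(Ub)_i,\ 0\big),
\end{aligned}$$
where $j$ ranges over the columns of $F$ and $i\ge1$ over its rows. These matrices are nonnegative and their sum is column-stochastic.

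Put $q=Ub$. The pair $(s,q)$ evolves linearly on its own and determines the total probability $s+\mathbf 1^\top q$. Along every history, $q$ stays in the column space of $F$. So the rank is at most four. Up to the factor $\varepsilon$, the observation $g_j$ acts as $(s,q)\mapsto(s,q+sF_j)$, and $d$ acts as $(s,q)\mapsto(2s,q)$.

Take any MOMDP realizing $p$. Let $R_x$ be the closure of the set of positive multiples of the vectors $(s,q)$ produced by histories with $x(h)=x$. Up to fixed positive factors, the coordinates of $(s,q)$ are $p(hr_0)$ and the $p(hr_i)$. In the MOMDP, this vector of probabilities is a nonnegative combination of one nonnegative vector for each state $(x,y)$. Therefore $R_x$ lies in a cone generated by $|\mathcal Y|$ nonnegative vectors.

Restrict the memory to the observations $g_j$, and choose a reachable state $x_1$ in a closed strongly connected class. The set $R_{x_1}$ contains some $(1,q)$. Reading $g_j^t$ and returning to $x_1$ in fewer than $|\mathcal X|$ steps gives $(1,\ tF_j+O(1))$. Hence $(0,F_j)\in R_{x_1}$ for every $j$.

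Now read $d$ repeatedly until reaching a state $x_2$ on a $d$-cycle. The map $d$ fixes each $(0,F_j)$, and going around the cycle gives $(1,0)$ as a limit. So $R_{x_2}$ contains every column of the block diagonal matrix $\operatorname{diag}(1,F)$. Nonnegative rank is additive over diagonal blocks, and so $|\mathcal Y|\ge1+(n-1)$. ∎

### Mixing systems

For $0<\gamma<1$, call a MOMDP *$\gamma$-mixing* if each matrix $W=W_{x,\sigma}$ satisfies
$$\gamma^2\,W(i,j)\,W(i',j')\le W(i,j')\,W(i',j)\qquad\text{for all }i,i',j,j'. \tag{3}$$
Every model with positive matrices is mixing for some $\gamma$. For a standard POMDP, (3) holds whenever $\Pr(s'|s_1,a)\ge\gamma\Pr(s'|s_2,a)$ for all states and actions, whatever the sensor $\Pr(o|s',a)$.

The Hilbert distance $d(b,b')$ between nonzero nonnegative vectors is the infimum of $\log(\beta/\alpha)$ over $\alpha,\beta>0$ with $\alpha b\le b'\le\beta b$. Under (3), the nonzero vectors in $W\mathbb R_+^{\mathcal Y}$ are within distance $2\log(1/\gamma)$ of one another. The contraction theorem of Birkhoff (1957) then gives
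$$d(Wb,Wb')\le\frac{1-\gamma}{1+\gamma}\,d(b,b')\le e^{-2\gamma}d(b,b') \tag{4}$$
whenever both images are nonzero. We combine this with a standard maximal simplex argument.

**Lemma 4.** *Let $K\subset\mathcal V$ be a cone of dimension at most $k$, and let $f\in K$ with $f(\emptyset)=1$. Put $B=\{v:v(\emptyset)=0,\ f\pm v\in K\}$. Then $f+B/(2k)$ lies in a subcone of $K$ with at most $k$ generators.*

Proof: The set $B$ is a symmetric polytope of some dimension $r\le k-1$, and we may assume $r\ge1$. Let $\Delta\subseteq B$ be an $r$-simplex of largest volume, with vertices $v_0,\dots,v_r$ and centroid $c$.

By maximality, each barycentric coordinate of $\Delta$ has absolute value at most one on $B$. By symmetry of $B$, so does its linear part $l_i$. We have $\sum_il_i=0$ and $v=\sum_il_i(v)v_i$. Hence, for $v\in B$,
$$c+\frac v{r+1}=\sum_i\frac{1+l_i(v)}{r+1}\,v_i\in\Delta .$$
This gives $B/(2k)\subseteq(\Delta-c)/2\subseteq B$. Take the generators $f+(v_i-c)/2$. ∎

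**Theorem 4.** *A $\gamma$-mixing MOMDP with memory $\mathcal X$ and local rank $k$ is equivalent to a MOMDP with $k$ hidden states and at most*
$$|\mathcal X|\,|\Sigma|^4\,(6k/\gamma)^{(\log|\Sigma|)/\gamma}$$
*memory states.*

Proof: Let $L=1+\lceil(2\gamma)^{-1}\log(6k/\gamma)\rceil$. For a sequence $w$ of length $L$, inequality (4) bounds the distance between nonzero vectors of $W_{x,w}\mathbb R_+^{\mathcal Y}$ by
$$2\log(1/\gamma)\,e^{-2\gamma(L-1)}\le\frac1{3k}\le\log\Big(1+\frac1{2k}\Big).$$

Take the cones of Lemma 2, and put $x'=\delta(x,w)$. Let $f,f'\in M_wK_x$ satisfy $f(\emptyset)=f'(\emptyset)=1$. They are the images under $\Phi_{x'}$ of probability vectors $b,b'\in E_{x'}\cap W_{x,w}\mathbb R_+^{\mathcal Y}$. The distance bound gives $|b'-b|\le b/(2k)$ in each coordinate. Thus $b\pm2k(b'-b)\in E_{x'}\cap\mathbb R_+^{\mathcal Y}$, and so $f\pm2k(f'-f)\in K_{x'}$.

Fixing $f$ and applying Lemma 4, we obtain a cone $Q_{x,w}$ with at most $k$ generators such that
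$$M_wK_x\subseteq Q_{x,w}\subseteq K_{x'} .$$
If $M_wK_x=\{0\}$, take $Q_{x,w}=\{0\}$.

Let $\mathcal F$ consist of the rays of $M_up$ and the cones $M_uQ_{x,w}$, for all $|u|<L$. Applying $M_\sigma$ to a member gives another member unless $|u\sigma|=L$. In that case the image lies in $Q_{x_0,u\sigma}$ or $Q_{\delta(x,w),u\sigma}$, respectively. So Lemma 1 applies, and
$$|\mathcal F|\le(|\mathcal X||\Sigma|^L+1)(|\Sigma|^L-1)\le|\mathcal X||\Sigma|^{2L}.$$
The stated bound follows from $2L\le4+\gamma^{-1}\log(6k/\gamma)$. ∎

**Size of the model.** The bound does not involve the original number of hidden states. Taking $|\mathcal X|=1$, we find that for fixed $\gamma$ and $\Sigma$, every $\gamma$-mixing POMDP of rank $k$ has an exactly equivalent POMDP with $k^{O(1)}$ states in total.

**Corollary 1.** *If $p$ has a mixing MOMDP, then $\eta(p)$ equals the minimum local rank over all memories. It is computable from any such model with rational parameters.*

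Proof: Local rank is at most $|\mathcal Y|$ (Ong, Grinberg, and Pineau 2013), since $V_x\subseteq\Phi_x(\mathbb R^{\mathcal Y})$. This gives one inequality. For the other, take the product of the model's memory with a memory of minimum local rank. Refining a memory cannot raise local rank, and it preserves (3). Now apply Theorem 4.

The minimum local rank is the least $k$ for which $p$ lies in a finite union of subspaces of dimension at most $k$ that is invariant under all $M_\sigma$. Indeed, a memory supplies the union $\bigcup_xV_x$. Conversely, $M_\sigma$ sends each subspace of such a union into a single one of them, and this defines a memory. For rational models the $V_x$ are defined over $\mathbb Q$. The least such $k$ is the dimension of the *linear hull* of a minimal weighted automaton for $p$, which is computable (Bell and Smertnig 2023; Benalioua, Lhote, and Reynier 2024). ∎

## Final Discussion

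Visible memory extends by exactly one the range of ranks for which rank controls the amount of hidden state. At rank three, nonnegativity costs at most two extra states. At rank four its cost is unbounded, and under mixing it costs no extra states at any rank.

The closest earlier work is that of Benalioua, Lhote, and Reynier (2024). They show that, over a field, the least number of linear registers attached to a finite automaton is the dimension of the linear hull. Their updates may have negative coefficients. The quantity $\eta$ is the probabilistic counterpart, and Theorems 1–3 give its exact worst-case relation to theirs. Register minimization has also been studied over the min-plus semiring, where it is undecidable (Almagor, Arbel, and Sheinvald 2025).

Positive realization theory usually counts all states together. Rank equals the number of states for generic HMMs (Huang et al. 2016). For a single operator, order bounds are known (Czaja, Jaming, and Matolcsi 2008), and deciding whether a given order is achievable is complete for the existential theory of the reals (Liu 2026). Vidyasagar (2011) uses mixing assumptions to prove that HMM realizations exist. Theorem 4 instead starts from a realization and bounds the size of an equivalent one by its rank.

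Several of our tools have older origins. Ranks attached to individual observed symbols go back to Gilbert (1959). Pullman (1971) studied the intersection of the iterated images of a cone under one matrix. Cones attached to the nodes of an automaton appear in the work of Forni, Jungers, and Sepulchre (2017).

Two limitations remain. Lemma 3 rests on compactness, so Theorem 1 gives no explicit bound on the added memory. We also do not know whether $\eta$ is computable without mixing, even at rank three.
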